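\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\jj}{\mathrm{j}}
\allowdisplaybreaks

\begin{document}
\title{Gain Anisotropy Thresholds for Leader-follower Attitude Synchronization on $\mathrm{SO}(3)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which followers can be given access to the leader in the three matrix-gain attitude synchronization schemes of Li, Feng and Tayebi. Two informed followers in the same component close a cycle through the leader, even when the follower graph is acyclic. For a connected undirected network with freely chosen positive definite edge gains, we study the gain anisotropy at which an undesired local minimum of the potential can first appear. Let $\mathsf b$ be the largest number of vertices in a block of the graph, leader included. The threshold is infinite for $\mathsf b=2$, exactly $3$ for $\mathsf b=3$, and exactly $1$ for $\mathsf b\ge5$. For $\mathsf b=4$ it lies between a non-explicit constant $\kappa_0>1$ and $(3+\sqrt5)/2$. An undesired local minimum captures an open set of initial conditions in all three schemes, so an acyclic follower graph does not guarantee almost global synchronization. Conversely, we prove almost global asymptotic stability, including for the time-varying scheme, when $\mathsf b=3$ and the anisotropy is below $3$, and when $\mathsf b=4$ and it is below $\kappa_0$, in the latter case outside an explicit null set of gains.
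\end{abstract}

\section{Introduction}

No continuous time-invariant feedback stabilizes an attitude globally \cite{BB}. Smooth synchronization laws on $\SO$ therefore aim at almost global asymptotic stability (AGAS), that is, stability together with convergence from all initial conditions outside a null set. A common design assigns a positive definite gain matrix $A_{ij}$ to each link and descends the sum of the weighted traces $\tr(A_{ij}(I_3-R_j^\top R_i))$. On trees this design achieves AGAS, for distributed estimation \cite{BT} and for leaderless control \cite{BBT}. Graphs with cycles can be handled by reshaping the potential \cite{TAV}, but our subject is the weighted trace itself.

Li, Feng and Tayebi \cite{LFT} recently gave three leader-follower schemes of this type, one of which tracks a moving leader. They assume that the follower graph is acyclic and that every follower is connected to the leader, and they allow arbitrary gains with distinct eigenvalues. Their proofs use the stronger property that the graph remains a tree when the leader is added. This property fails as soon as two followers in one component are informed. It is thus natural to ask whether additional access to the leader can do harm, and how the answer depends on the gain matrices.

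Most of what is known about cycles concerns scalar gains. With equal scalar gains, trees and complete graphs have no undesired local minimum \cite{SS}, whereas long cycles carry stable twisted states on the circle \cite{WSG}, on $\mathrm{SO}(n)$ \cite{DeV}, and on general multiply connected manifolds \cite{Mar}. For oscillators on the circle, the problem reduces to the blocks of the graph \cite{CM}, and Wu \cite{Wu} excludes undesired local minima for coupling matrices of rank-width one. The closest work on matrix gains is that of Sarlette and Lageman \cite{SL}. They consider rank-one couplings and find, numerically, a stable undesired equilibrium of seven agents on a complete graph. Matrix-weighted trace costs also arise in anisotropic rotation averaging \cite{OLMZ}. We know of no earlier result that determines how much anisotropy a graph with cycles can tolerate.

The contributions of this paper are the following.
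\begin{enumerate}
\item We classify connected graphs by the anisotropy threshold at which undesired local minima appear (Theorem~\ref{th1}). The threshold is exactly $3$ when the largest block is a triangle. It exceeds $1$ if and only if every block has at most four vertices. For blocks with four vertices we obtain bounds but not the exact value.
\item We transfer this classification to the three closed loops of \cite{LFT} (Theorem~\ref{th2} and Corollary~\ref{co1}). This extends their guarantees to some networks with cycles. It also shows that Theorems 1--3 of \cite{LFT} do not hold as stated: two adjacent informed followers already give a counterexample.
\end{enumerate}

Sections~\ref{s2} and~\ref{s3} fix the notation and state the problems, and Section~\ref{s4} collects four lemmas. Section~\ref{s5} treats the potential and Section~\ref{s6} the closed loops. Examples are given in Section~\ref{s7}, and Section~\ref{s8} concludes. The proofs are in the appendices.

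\section{Preliminaries}\label{s2}

\subsection{Notation}
For $x\in\mathbb R^3$, the matrix $x^\times$ satisfies $x^\times y=x\times y$. For $M\in\mathbb R^{3\times3}$, the vector $\psi(M)$ is defined by $\psi(M)^\times=(M-M^\top)/2$. We write $\|x\|_W^2=x^\top Wx$.

A \emph{gain} is a symmetric positive definite matrix $A\in\mathbb R^{3\times 3}$. Let $\lambda_1\le\lambda_2\le\lambda_3$ be its eigenvalues. Its \emph{anisotropy} is the condition number of $W=\tr(A)I_3-A$, namely
\[
\kappa(A)=\frac{\lambda_2+\lambda_3}{\lambda_1+\lambda_2}.
\]
Thus $\kappa(A)=1$ exactly when $A$ is scalar, and $\kappa(A)<3$ exactly when $\lambda_3<3\lambda_1+2\lambda_2$. The anisotropy of a family of gains is the largest anisotropy of its members.

Quaternions are identified with $\mathbb R^4$ and imaginary quaternions with $\mathbb R^3$. A rotation $Q$ is represented by a pair $\pm q$ of unit quaternions. The gradient of a function $U$ on $\SO^N$ is defined by $\dot U=\xi^\top\nabla U$ along $\dot Q_i=Q_i\xi_i^\times$. A critical point is \emph{second-order critical} if its Hessian is positive semidefinite.

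\subsection{Graph Theory}
All graphs are finite, simple and undirected. A \emph{block} is a maximal connected subgraph without a cut vertex, so it is a single edge or is $2$-connected. A \emph{minor} is obtained by deleting vertices and edges and contracting edges. The cycle on $n$ vertices is $C_n$. The graph $K_{2,3}$ consists of two vertices joined by three paths of length two.

\section{Problem formulation}\label{s3}

Consider $N$ rigid bodies
\[
\dot R_i=R_i\omega_i^\times,\qquad J_i\dot\omega_i=-\omega_i\times J_i\omega_i+\tau_i ,
\]
with symmetric positive definite inertia matrices $J_i$, and a leader $0$ with attitude $R_0$. The augmented graph $\mathcal G_0$ has vertices $0,\dots,N$. Its edges are the links between followers and the pairs $\{0,i\}$ for the informed followers $i$. The neighbors of $i$ in $\mathcal G_0$ form the set $\mathcal N_i$. Every edge carries a gain $A_{ij}=A_{ji}$, and $W_{ij}=\tr(A_{ij})I_3-A_{ij}$.

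We recall the schemes of \cite{LFT}, with the scalar attitude gains absorbed into the matrices. The constants $k_\omega,k_\sigma,\bar k$ are arbitrary positive numbers, and a hat on a variable of the leader denotes its true value.

\emph{Scheme 1 (constant $R_0$, no observer).}
\[
\tau_i=-\sum_{j\in\mathcal N_i}\psi(A_{ij}R_j^\top R_i)-k_\omega\omega_i .
\]

\emph{Scheme 2 (constant $R_0$).} Each follower runs $\dot{\hat R}_i=\hat R_i\hat\omega_i^\times$ with
\[
\dot{\hat\omega}_i=-\sum_{j\in\mathcal N_i}\big[\psi(A_{ij}\hat R_j^\top\hat R_i)+k_\omega(\hat\omega_i-\hat\omega_j)\big].
\]

\emph{Scheme 3 (moving leader).} The leader obeys $\dot R_0=R_0\omega_0^\times$, $\dot\omega_0=\sigma_0$, $\dot\sigma_0=P\sigma_0$. Each follower runs $\dot{\hat R}_i=\hat R_i\hat\omega_i^\times$ with
\begin{align*}
\dot{\hat\omega}_i&=\hat\sigma_i-\sum_{j\in\mathcal N_i}\big[\hat R_j^\top\psi(A_{ij}\hat R_i\hat R_j^\top)+k_\omega(\hat\omega_i-\hat\omega_j)\big],\\
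\dot{\hat\sigma}_i&=P\hat\sigma_i-k_\sigma\sum_{j\in\mathcal N_i}(\hat\sigma_i-\hat\sigma_j).
\end{align*}

In Schemes 2 and 3, the torque is chosen so that the tracking errors $\bar R_i=\hat R_i^\top R_i$ and $\bar\omega_i=\omega_i-\bar R_i^\top\hat\omega_i$ satisfy
\begin{equation}\label{track}
\dot{\bar R}_i=\bar R_i\bar\omega_i^\times,\quad
J_i\dot{\bar\omega}_i=\Sigma_i\bar\omega_i-\psi(\bar A_i\bar R_i)-\bar k\bar\omega_i .
\end{equation}
Here $\bar A_i$ is any gain, and $\Sigma_i$ is a skew-symmetric matrix that depends linearly on $(\bar\omega_i,\bar R_i^\top\hat\omega_i)$. In Scheme 3 it is cancelled.

\begin{assumption}\label{as1}
The graph $\mathcal G_0$ is connected. In Scheme 3, $\omega_0$ is bounded and no eigenvalue of $P$ has positive real part.
\end{assumption}

All three schemes are built on the potential
\begin{equation}\label{pot}
U(Q)=\frac12\sum_{\{i,j\}}\tr\big(A_{ij}(I_3-Q_j^\top Q_i)\big),\qquad Q_0=I_3,
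\end{equation}
where the sum runs over the edges of $\mathcal G_0$. One has $\nabla_iU=\sum_{j\in\mathcal N_i}\psi(A_{ij}Q_j^\top Q_i)$, and $U$ vanishes only at the synchronized state $Q_1=\dots=Q_N=I_3$. A \emph{trap} is any other local minimum of $U$. A trap is \emph{nondegenerate} if its Hessian is positive definite. We call $U$ \emph{benign} if the synchronized state is its only second-order critical point.

The \emph{threshold} $\kappa^*(\mathcal G_0)$ is the infimum of the anisotropies of all families of gains for which $U$ has a trap, with $\inf\emptyset=\infty$. The sizes of the gains are unrestricted.

\begin{problem}
Determine $\kappa^*(\mathcal G_0)$ from the structure of $\mathcal G_0$.
\end{problem}

\begin{problem}
Determine which sets of informed followers guarantee AGAS of Schemes 1--3 under a given bound on the anisotropy.
\end{problem}

\section{Useful Lemmas}\label{s4}

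A common left rotation of all attitudes does not change the sum in \eqref{pot}. Hence it does not matter which vertex is held fixed, and optimality may be tested by varying all vertices. The first lemma adapts the block reduction known on the circle \cite{CM}.

\begin{lemma}\label{le1}
Let $v_{ij}$ be the imaginary part of $\bar q_iq_j$. Then
\begin{equation}\label{quat}
U=\sum_{\{i,j\}}\|v_{ij}\|_{W_{ij}}^2 .
\end{equation}
A configuration is second-order critical (respectively, a local minimum) if and only if its restriction to every block is. The potential of a single edge is benign.
\end{lemma}

\begin{lemma}\label{le2}
Let a connected minor of $\mathcal G_0$ have a nondegenerate trap for gains of anisotropy less than $\bar\kappa$. Then $\mathcal G_0$ has a nondegenerate trap for a nonempty open set of gains of anisotropy less than $\bar\kappa$.
\end{lemma}

The next lemma is a variant of Wielandt's inequality.

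\begin{lemma}\label{le3}
Let $W$ be symmetric positive definite with condition number at most $3$. Let $x,y$ be unit vectors and $r=\|y\|_W^2/\|x\|_W^2$. Then
\[
4\big(x^\top Wy/\|x\|_W^2\big)^2\le(3-r)(3r-1).
\]
\end{lemma}

\begin{proof}[Proofs of Lemmas \ref{le1}--\ref{le3}]
See Appendix~\ref{apA}.
\end{proof}

The last lemma concerns the system
\begin{equation}\label{model}
\begin{aligned}
\dot Q_i&=Q_i\xi_i^\times,\\
J\dot\xi&=-\nabla V(Q)-D\xi+S(t,Q,\xi)\xi+d(t)
\end{aligned}
\end{equation}
on $\SO^N\times\mathbb R^{3N}$. Here $V$ is real analytic, and $J,D$ are symmetric positive definite. The matrix $S$ is skew-symmetric. It and its first derivatives in $(Q,\xi)$ are continuous, and bounded uniformly in $t$ for bounded $\xi$. The input $d$ is continuous, with $\|d(t)\|\le\delta_0e^{-\gamma t}$ for some $\gamma>0$.

\begin{lemma}\label{le4}
The following statements hold for \eqref{model}.
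\begin{enumerate}
\item Every solution converges to some $(Q^*,0)$ with $\nabla V(Q^*)=0$.
\item If $Q^*$ is a local minimum of $V$, solutions stay arbitrarily close to $(Q^*,0)$ when they start close enough to it and $\delta_0$ is small enough.
\item The initial conditions whose limit is not second-order critical form a null set.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{apB}.
\end{proof}

Items 1 and 2 follow the \L ojasiewicz method of \cite{HJ,AK}. Item 3 is an invariant-cone version of the Kelvin--Tait--Chetaev theorem, which allows the gyroscopic term to depend on time.

\section{Anisotropy Thresholds of the Potential}\label{s5}

\subsection{Blocks without traps}

\begin{proposition}\label{pr1}
On a triangle, $U$ is benign for all gains of anisotropy less than $3$.
\end{proposition}

\begin{proof}
See Appendix~\ref{apC}.
\end{proof}

A block is called \emph{resonant} if it is a four-cycle without chords whose four matrices $W_{ij}$ share an eigenvector and the corresponding eigenvalue. Resonance occurs only on a null set of gains, although this set includes the case of four equal gains.

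\begin{proposition}\label{pr2}
There is an absolute constant $\kappa_0>1$ with the following property. On a block with four vertices and gains of anisotropy less than $\kappa_0$, the potential has no trap, and it is benign unless the block is resonant.
\end{proposition}

\begin{proof}
See Appendix~\ref{apD}.
\end{proof}

\subsection{Construction of traps}

\begin{proposition}\label{pr3}
There are gains of anisotropy less than $\bar\kappa$ with a nondegenerate trap
\begin{enumerate}
\item on $C_3$, for every $\bar\kappa>3$;
\item on $C_4$, for every $\bar\kappa>(3+\sqrt5)/2$;
\item on $C_5$ and on $K_{2,3}$, for every $\bar\kappa>1$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{apE}.
\end{proof}

The trap on $C_5$ is the familiar twisted state. The other three are of a different kind. In particular, $K_{2,3}$ has no cycle longer than four, and yet it has traps at arbitrarily small anisotropy.

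\subsection{Classification}

\begin{theorem}\label{th1}
Let $\mathcal G_0$ be connected, and let $\mathsf b$ be the largest number of vertices in one of its blocks. The following statements hold.
\begin{enumerate}
\item If $\mathsf b=2$, then $\kappa^*=\infty$, and $U$ is benign for all gains.
\item If $\mathsf b=3$, then $\kappa^*=3$, and $U$ is benign for all gains of anisotropy less than $3$.
\item If $\mathsf b=4$, then $1<\kappa_0\le\kappa^*\le(3+\sqrt5)/2$, and $U$ is benign for all gains of anisotropy less than $\kappa_0$ with no resonant block.
\item If $\mathsf b\ge5$, then $\kappa^*=1$.
\end{enumerate}
In items 2--4, if $\bar\kappa$ exceeds $3$, $(3+\sqrt5)/2$ or $1$, respectively, then a nonempty open set of gains of anisotropy less than $\bar\kappa$ has a nondegenerate trap.
\end{theorem}

\begin{proof}
See Appendix~\ref{apF}.
\end{proof}

\section{Synchronization to Constant and Time-varying References}\label{s6}

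\begin{theorem}\label{th2}
Under Assumption~\ref{as1}, the following statements hold for each of Schemes 1--3.
\begin{enumerate}
\item If $U$ is benign, the synchronized state is AGAS. In particular, $R_iR_0^\top\to I_3$ and $\omega_i-\omega_0\to0$ for almost all initial conditions.
\item If $U$ has a trap, synchronization fails on a nonempty open set of initial conditions.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{apF}.
\end{proof}

Now let the follower graph be acyclic, as in \cite{LFT}. In each of its components, take the smallest subtree containing all informed followers of that component. Let $\mathsf m$ be the largest number of vertices in such a subtree.

\begin{corollary}\label{co1}
Let Assumption~\ref{as1} hold and let the follower graph be acyclic. The following statements hold for each of Schemes 1--3.
\begin{enumerate}
\item If $\mathsf m=1$, AGAS holds for all gains.
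\item If $\mathsf m=2$, AGAS holds for all gains of anisotropy less than $\bar\kappa$ if and only if $\bar\kappa\le3$.
\item If $\mathsf m=3$, AGAS holds for all gains of anisotropy less than $\kappa_0$ with no resonant block. For every $\bar\kappa>(3+\sqrt5)/2$, it fails for some gains of anisotropy less than $\bar\kappa$.
\item If $\mathsf m\ge4$, AGAS fails for some gains of anisotropy arbitrarily close to $1$.
\end{enumerate}
In every case of failure, the gains can be taken to have three distinct eigenvalues.
\end{corollary}

\begin{proof}
See Appendix~\ref{apF}.
\end{proof}

\begin{remark}
The case $\mathsf m=1$ is the one analyzed in \cite{LFT}. Our proof needs neither distinct eigenvalues nor a lower bound on $k_\sigma$. It also treats the undesired equilibria of the nonautonomous observer in Scheme 3, whereas the measure-zero argument of \cite{LFT} for that scheme is carried out for \eqref{track} only.
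\end{remark}

\begin{remark}
The thresholds are worst-case quantities, like the guarantees in \cite{LFT}. They do not say that all gains above the threshold fail. Some of our constructions use gains of very different sizes on different edges.
\end{remark}

\section{Examples}\label{s7}

Let three followers form the path $1$--$2$--$3$, with $1$ and $2$ informed. Take
\begin{gather*}
A_{01}=\diag(8,2,1),\quad A_{02}=\diag(1,8,2),\\
A_{12}=\diag(2,1,8),\quad A_{23}=\diag(1,2,3).
\end{gather*}
This network satisfies the hypotheses of \cite{LFT}, and its anisotropy is $10/3$. Consider the configuration
\[
Q_1=\diag(1,-1,-1),\qquad Q_2=Q_3=\diag(-1,1,-1).
\]
By Appendix~\ref{apE}, it is critical, and its Hessian on the triangle is a positive multiple of three copies of
\[
6y^2+7z^2-3(y+z)^2=3(y-z)^2+z^2 .
\]
It is therefore a nondegenerate trap, in which each informed follower stays a half-turn away from the leader. Removing either link to the leader restores AGAS with the remaining gains unchanged.

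The simulated network of \cite{LFT} has follower edges $\{1,3\}$, $\{3,5\}$, $\{3,6\}$, $\{4,5\}$, $\{2,7\}$, with $1$ and $2$ informed. Hence $\mathsf m=1$. If follower $3$ is also informed, the threshold drops to $3$. If follower $5$ is informed instead, it lies in $[\kappa_0,(3+\sqrt5)/2]$. If follower $4$ is informed, or both $5$ and $6$ are, it equals $1$.

\section{Conclusion}\label{s8}

Giving more followers access to the leader can destroy almost global synchronization. Whether a bound on the gain anisotropy prevents this depends on the size of the largest block of the augmented graph. Trees need no bound, triangles need the bound $3$, blocks with four vertices need a smaller one, and no bound above $1$ suffices for larger blocks. We have not determined the exact threshold for four vertices, and our constant $\kappa_0$ is not explicit. For resonant four-cycles of small anisotropy, we have excluded traps but have not proved AGAS.

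\appendices

\section{Proofs of Lemmas \ref{le1}--\ref{le3}}\label{apA}

\emph{Lemma~\ref{le1}.} The rotation with quaternion $c+v$ is $R=I_3+2cv^\times+2(v^\times)^2$. Hence $\tr(A(I_3-R))=2\|v\|_W^2$, which gives \eqref{quat}. Root each block at its vertex closest to $0$, and express its other attitudes relative to the root. This is a global change of variables, after which the potentials of different blocks depend on disjoint sets of variables. Finally, the potential of one edge is a quadratic form on the unit sphere of $\mathbb R^4$, whose second-order critical points are its global minima.

\emph{Lemma~\ref{le2}.} Let $\mathcal H$ be the minor. Since $\mathcal G_0$ is connected, its vertices can be partitioned into connected sets indexed by the vertices of $\mathcal H$, with an edge of $\mathcal G_0$ representing each edge of $\mathcal H$. Give the representatives the gains of $\mathcal H$. Give a spanning tree of each set the gain $\varepsilon^{-1}I_3$, and give all other edges the gain $\varepsilon I_3$.

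Use as local coordinates the attitude $x$ of one vertex in each set and the relative rotations $y$ along the trees. Then
\[
U=\varepsilon^{-1}T(y)+V(x,y)+\varepsilon V'(x,y),
\]
where $T$ has a nondegenerate minimum at $y=0$ and $V(\cdot,0)$ is the potential of $\mathcal H$. The system $\nabla_xU=0$, $\varepsilon\nabla_yU=0$ is smooth at $\varepsilon=0$. At the given trap, its Jacobian is block triangular and invertible. The implicit function theorem gives a nearby critical point for small $\varepsilon>0$, and the Schur complement shows that its Hessian is positive definite. A nondegenerate trap persists under small changes of the gains.

\emph{Lemma~\ref{le3}.} Let $\lambda$ be the least eigenvalue of $W$. The matrices $X=3(W-\lambda I)$ and $Y=3\lambda I-W$ are positive semidefinite, and $X+Y=2W$. Two applications of the Cauchy--Schwarz inequality give
\begin{align*}
4(x^\top Wy)^2&\le(\|x\|_X\|y\|_X+\|y\|_Y\|x\|_Y)^2\\
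&\le(\|x\|_X^2+\|y\|_Y^2)(\|y\|_X^2+\|x\|_Y^2)\\
&=(3\|x\|_W^2-\|y\|_W^2)(3\|y\|_W^2-\|x\|_W^2).
\end{align*}

\section{Proof of Lemma \ref{le4}}\label{apB}

Below, $c$ and $C$ denote positive constants. Put $\delta=\delta_0e^{-\gamma t}$ and $E=V+\frac12\xi^\top J\xi$.

\emph{Item 1.} We have $\dot E\le-c\|\xi\|^2+C\delta^2$, so $\xi$ is bounded. Moreover,
\[
\tfrac{d}{dt}\,\xi^\top J\nabla V\le-\tfrac12\|\nabla V\|^2+C(\|\xi\|^2+\delta^2).
\]
For small $\epsilon$ and large $\Lambda$, the function $\mathcal E=E+\epsilon\xi^\top J\nabla V+\Lambda\delta^2$ therefore satisfies
\[
\dot{\mathcal E}\le-c\varrho^2,\qquad \varrho=\|\xi\|+\|\nabla V\|+\delta .
\]
By Barbalat's lemma $\varrho\to0$, so $\mathcal E$ decreases to a limit $\ell$ and $V\to\ell$.

The \L ojasiewicz inequality, applied on a finite cover of the compact set $\{V=\ell\}$, gives $\vartheta\in[\frac12,1)$ such that $|V-\ell|^\vartheta\le C\|\nabla V\|$ when $|V-\ell|$ is small. Since $|\mathcal E-V|\le C\varrho^2$, we obtain $(\mathcal E-\ell)^\vartheta\le C\varrho$. Differentiating $(\mathcal E-\ell)^{1-\vartheta}$ yields, for large $t\le t'$,
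\begin{equation}\label{length}
\int_t^{t'}\varrho\,ds\le C(\mathcal E(t)-\ell)^{1-\vartheta}.
\end{equation}
Thus $Q$ has finite length and converges.

\emph{Item 2.} Now put $\ell=V(Q^*)$. In a small ball about $Q^*$ we have $\|\nabla V\|^2\le C(V-\ell)$. Hence $\mathcal E-\ell\ge c\|\xi\|^2$ there, if $\epsilon$ is small. It follows that \eqref{length} holds from $t=0$ for as long as $Q$ stays in the ball. If $\mathcal E(0)-\ell$ is small and $Q(0)$ is near $Q^*$, then $Q$ cannot reach the boundary, and $\xi$ remains small.

\emph{Item 3.} Let $Q^*$ be critical, and let its Hessian $H$ have an eigenvector $y_-$ with negative eigenvalue. Use the coordinates $Q_i=Q_i^*\exp(x_i^\times)$. Consider two solutions in a small closed ball $\mathcal B$ about $(x,\xi)=0$. The input $d$ cancels in their difference $\Delta=(y,\zeta)$, which satisfies
\[
\dot y=\zeta+r_1,\quad J\dot\zeta=-Hy-D\zeta+S(t,Q^*,0)\zeta+r_2 .
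\]
Here $\|r_1\|+\|r_2\|\le\epsilon'\|\Delta\|$ uniformly in $t$, and $\epsilon'\to0$ as $\mathcal B$ shrinks.

First suppose that $r_1=r_2=0$. Put $Z=\|\zeta\|^2+\|Hy\|^2$ and
\[
K_0=\tfrac12\zeta^\top J\zeta+\tfrac12y^\top Hy+\epsilon\zeta^\top JHy .
\]
For small $\epsilon$ we have $\dot K_0\le-cZ$ and $|K_0|\le CZ$. Let $\mu=c/(2C)$, let $\Pi$ be the orthogonal projection onto $\ker H$, and put $K=K_0+\nu\|\Pi y\|^2$. Then
\[
\dot K-\mu K\le-\tfrac c2Z+2\nu\|\Pi y\|\|\zeta\|-\mu\nu\|\Pi y\|^2 .
\]
For small $\nu>0$, the right side is a negative definite form in $\Delta$. Hence $\dot K\le\mu K$ also holds with the remainders present, provided $\mathcal B$ is small.

If $K(\Delta(T))<0$, then $K\to-\infty$ unless a solution leaves $\mathcal B$. Since $K(y_-,0)<0$, the set of states at time $T$ whose solutions stay in $\mathcal B$ forever meets each line parallel to $(y_-,0)$ at most once. This set is closed, so it is null by Fubini's theorem. Its preimage under the flow from time $0$ to $T$ is null as well. The interiors of countably many such balls cover all the equilibria in question. Taking the union over these balls and over integers $T$, and using item 1, completes the proof.

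\section{Proof of Proposition \ref{pr1}}\label{apC}

Suppose that an unsynchronized configuration is second-order critical. Label the vertices $1,2,3$ so that the edge $\{1,2\}$ contributes the largest term $e>0$ to \eqref{quat}. Put
\begin{gather*}
c=q_1^\top q_2,\quad x=v_{13},\quad y=v_{23},\\
W=W_{13},\quad W'=W_{23},\quad e_1=\|x\|_W^2,\quad e_2=\|y\|_{W'}^2 .
\end{gather*}
Replace $q_1$ and $q_2$ by the normalizations of $q_1+tq_2$ and $q_2+sq_1$. The map $(q_i,q_j)\mapsto v_{ij}$ is bilinear and antisymmetric. With $n_t=1+2ct+t^2$, the potential therefore becomes
\[
U(t,s)=\frac{e(1-ts)^2}{n_tn_s}+\frac{\|x+ty\|_W^2}{n_t}+\frac{\|y+sx\|_{W'}^2}{n_s}.
\]
The polynomial $n_tn_s(U(t,s)-U(0,0))$ has no linear part, which gives
\begin{equation}\label{foc}
x^\top Wy=c(e+e_1),\qquad x^\top W'y=c(e+e_2).
\end{equation}
By \eqref{foc}, its quadratic part is $Xt^2+Ys^2+2e(2c^2-1)ts$, where
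\[
X=\|y\|_W^2-e-e_1,\qquad Y=\|x\|_{W'}^2-e-e_2 .
\]
This form is positive semidefinite, so $X,Y\ge0$ and $\sqrt{XY}\ge e|1-2c^2|$. In particular, $x$ and $y$ are nonzero. Define
\[
r_1=\frac{\|y\|_W^2\|x\|^2}{e_1\|y\|^2},\quad
r_2=\frac{\|x\|_{W'}^2\|y\|^2}{e_2\|x\|^2},\quad r=\sqrt{r_1r_2}.
\]
These three numbers lie in $(\frac13,3)$. Since $e_1,e_2\le e$, we have $r^2\ge(2+X/e)(2+Y/e)$. Hence
\begin{equation}\label{rlow}
r\ge2+\sqrt{XY}/e\ge3-2c^2 .
\end{equation}

Apply Lemma~\ref{le3} to $W$ and to $W'$, with $x$ and $y$ normalized and with their roles exchanged in the second case. Multiply the two inequalities and take square roots. By \eqref{foc},
\[
4c^2\Big(1+\frac e{e_1}\Big)\Big(1+\frac e{e_2}\Big)\le\prod_{l=1}^2\sqrt{(3-r_l)(3r_l-1)} .
\]
The left side is at least $16c^2$. Since $r_1+r_2\ge2r$, the right side is at most $(3-r)(3r-1)$. Using $r<3$ and \eqref{rlow}, we obtain
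\[
16c^2\le(3-r)(3r-1)<8(3-r)\le16c^2,
\]
a contradiction.

\section{Proof of Proposition \ref{pr2}}\label{apD}

We first treat scalar gains, and then perturb. A \emph{square} is a configuration of four attitudes that, after choosing signs and putting $q_4=-q_0$, satisfies $\bar q_{k-1}q_k=\exp(\pi u/4)$ for $k=1,\dots,4$ and some unit vector $u$.

\begin{lemma}\label{le5}
Let at most four distinct attitudes be second-order critical for $\sum_{i<j} w_{ij}(1-c_{ij}^2)$, where $c_{ij}=q_i^\top q_j$ and the weights $w_{ij}\ge0$ are not all zero. Then the attitudes form a square, its four sides have equal weights, and its diagonals have weight zero.
\end{lemma}

\begin{proof}
By Lemma~\ref{le1} and Proposition~\ref{pr1}, the graph of positive weights has no block with two or three vertices. It is therefore $2$-connected on four vertices.

Optimality in $q_i$ makes $q_i$ a leading eigenvector of $\sum_jw_{ij}q_jq_j^\top$, with eigenvalue $\lambda_i>0$. Thus each row of the symmetric matrix with diagonal entries $\lambda_i$ and off-diagonal entries $-w_{ij}c_{ij}$ is a linear relation among the $q_i$. Their span consequently has dimension two or three.

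Suppose that the dimension is three. The matrix then has rank one and positive diagonal, so all $w_{ij}$ are positive. Symmetric operators on the span form a space of dimension six, so some $B\ne0$ satisfies $q_i^\top Bq_i=0$ for all $i$. The unit vectors $(I+tB)^{1/2}q_i$ have inner products $c_{ij}+tq_i^\top Bq_j$. Along this curve the potential has negative second derivative, a contradiction.

Hence the $q_i$ lie on a great circle, at angles $\phi_i/2$, and the numbers $z_i=e^{\ii\phi_i}$ are distinct. Define
\[
T_{ij}=-w_{ij}\ \ (i\ne j),\qquad T_{ii}=\sum_jw_{ij}\cos(\phi_i-\phi_j).
\]
Criticality gives $Tz=T\bar z=0$, so $T$ has rank at most two. The Hessian in $\phi$ is a positive multiple of $[T_{ij}\cos(\phi_i-\phi_j)]$, so $T_{ii}\ge0$. The sum of the entries of $T$ is negative. Thus $T$ is indefinite, and $T=ab^\top+ba^\top$ with $a^\top z=b^\top z=0$.

Each pair $(a_i,b_i)$ is nonzero and lies in the closed first or third quadrant. Two indices in the same quadrant have $T_{ij}\ge0$, hence $w_{ij}=0$. By $2$-connectivity, the two classes have size two, say $\{1,3\}$ and $\{2,4\}$. The equality $T_{13}=0$ forces one of $a,b$ to vanish on $\{1,3\}$. Likewise one of them vanishes on $\{2,4\}$, and it is the other one because $T\ne0$.

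The relations $a^\top z=b^\top z=0$ now give $z_3=-z_1$, $z_4=-z_2$, and equal weights on the four sides. Also $T_{ii}=0$ for all $i$, so the semidefinite Hessian vanishes. Therefore $\cos(\phi_1-\phi_2)=0$.
\end{proof}

Fix a block with four vertices. Take any sequence of gains with anisotropy tending to $1$, together with unsynchronized second-order critical points. We show that along a subsequence the block is resonant and these points are not local minima. This proves the proposition, since there are finitely many such graphs. The symbols $O$ and $o$ refer to the sequence, and we may assume that the configurations converge.

\emph{Step 1: the limit is a square.} Suppose first that the limit is synchronized. Write $q_i=(1+x_i)/\sqrt{1+\|x_i\|^2}$ with imaginary $x_i\to0$. Then $v_{ij}$ is a scalar multiple of $(x_j-x_i)-x_i\times(x_j-x_i)$. Under the dilation $x_i\mapsto e^tx_i$, we get $\dot v_{ij}=v_{ij}+o(\|v_{ij}\|)$. Hence $\dot U=(2+o(1))U>0$, which is impossible.

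Group the vertices by their limit attitudes. Rescale the gains so that the largest $\|W_{ij}\|$ between different groups is $1$, and pass to a subsequence along which these matrices converge to scalar ones. Rotating each group by a common left factor leaves its internal terms unchanged. In the limit, these variations show that the groups satisfy the hypotheses of Lemma~\ref{le5}. So there are four groups, and they form a square.

Index the sides by $k=1,\dots,4$, with $q_0=1$ and $q_4=-1$. Write $p_k=\bar q_{k-1}q_k=\exp(\alpha_ku_k)$. Then $\alpha_k\to\pi/4$, $u_k\to u$ and $W_k\to I_3$. Let $\mu_1,\mu_2\to0$ be the norms of the matrices on the diagonals $\{0,2\}$ and $\{1,3\}$, taken to be zero for absent edges. Put
\begin{gather*}
a_k=\tfrac\pi2-2\alpha_k,\quad w_k=\|u_k\|_{W_k}^2,\quad b_k=u_k\times W_ku_k,\\
\mu=\mu_1+\mu_2,\quad\beta=\max_k\|b_k\|,\quad\epsilon=\max_{k,l}\|u_k-u_l\| .
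\end{gather*}
The four arcs join $1$ to $-1$ on the unit sphere, so $\sum\alpha_k\ge\pi$, that is, $\sum a_k\le0$. Criticality under $q_k\mapsto q_k\exp(t\xi)$ gives
\begin{equation}\label{balance}
w_k\sin(2\alpha_k)u_k-w_{k+1}\sin(2\alpha_{k+1})u_{k+1}=O(\beta+\mu).
\end{equation}
Therefore $\epsilon=O(\beta+\mu)$.

\emph{Step 2: varying the angles.} For small $\delta\in\mathbb R^4$ with $\sum\delta_k=0$, replace $\alpha_k$ by $\alpha_k+\delta_k$ for $k\le3$, and put $p_4=-(p_1p_2p_3)^{-1}$. Let $F(\delta)$ be the resulting potential.

The real part of $p_1p_2p_3$ depends on the axes only through $u_k^\top u_l=1+O(\epsilon^2)$ and $\det(u_1,u_2,u_3)=O(\epsilon^2)$. Hence the angle and axis of $p_4$ satisfy
\[
\alpha_4(\delta)=\alpha_4+\delta_4+O(\epsilon^2),\qquad u_4(\delta)=u_4+O(\epsilon).
\]
These estimates hold in the $C^2$ norm with respect to $\delta$. Since $(W_4-w_4I_3)u_4=O(\beta)$, we also have $\|u_4(\delta)\|^2_{W_4}=w_4+O(\epsilon\beta+\epsilon^2)$ in that norm.

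It follows that one half of the Hessian of $F$ at $0$ differs from
\[
\Theta(\delta)=\sum_ka_k\delta_k^2-\mu_1(\delta_1+\delta_2)^2-\mu_2(\delta_2+\delta_3)^2
\]
by a form of norm $\mathcal R=o(\|a\|+\mu)+O(\beta^2)$. Evaluate $\Theta$ at the six differences of two coordinate vectors. Each value is at least $-2\mathcal R$, and their sum is $3\sum a_k-4\mu\le-4\mu$. So $\mu$ and all six values are $O(\mathcal R)$. Then all the sums $a_k+a_l$ are $O(\mathcal R)$, and so is $\|a\|$. We conclude that
\begin{equation}\label{small}
\|a\|+\mu=O(\beta^2),\quad\epsilon=O(\beta),\quad F_{\delta\delta}=O(\beta^2).
\end{equation}

\emph{Step 3: varying the axis.} After the variation of Step 2, conjugate all attitudes by $\exp(\xi^\times)$. This rotates every $v_{ij}$ by $\exp(\xi^\times)$. Denote the potential by $F(\delta,\xi)$. Each $W_{ij}$ is within $o(1)$ of a scalar matrix, so $F_{\xi\xi}=o(1)$. Also $F_\xi(\delta,0)=2\sum v_{ij}\times W_{ij}v_{ij}$. By \eqref{small}, and because $W_4\to I_3$, we obtain at the origin
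\[
F_\xi=\sum_kb_k+o(\beta),\quad F_{\xi\delta}\,\delta=2\sum_k\delta_kb_k+o(\beta)\|\delta\| .
\]
The first expression is zero. Semidefiniteness of the Hessian gives $\|F_{\xi\delta}\|^2\le\|F_{\xi\xi}\|\|F_{\delta\delta}\|=o(\beta^2)$. Thus the sum and all differences of the $b_k$ are $o(\beta)$. Hence $\beta=o(\beta)$, and so $\beta=0$ eventually.

By \eqref{small}, $a$, $\mu$ and $\epsilon$ then vanish as well. The block has no diagonal, and the common axis is an eigenvector of every $W_k$. By \eqref{balance}, the eigenvalues $w_k$ have a common value $w$. The block is therefore resonant. Finally, along $\delta=t(3,-1,-1,-1)$ we have $F=2w(1-\sin^32t)$, so the point is not a local minimum.

\section{Proof of Proposition \ref{pr3}}\label{apE}

\subsection{The triangle}
For $a,b,c>0$, take
\begin{gather*}
A_{01}=\diag(a,b,c),\quad A_{02}=\diag(c,a,b),\\
A_{12}=\diag(b,c,a),
\end{gather*}
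and let $Q_1=\diag(1,-1,-1)$ and $Q_2=\diag(-1,1,-1)$. All the matrices are diagonal, so $\nabla U=0$. Under $Q_i\mapsto\exp(x_i^\times)Q_i$, the quadratic part of $U$ is
\[
\tfrac14\sum_{\{i,j\}}(x_i-x_j)^\top\big(\tr(M_{ij})I_3-M_{ij}\big)(x_i-x_j),
\]
where $M_{ij}=Q_iA_{ij}Q_j^\top$. For the edges $01$, $02$ and $12$, the diagonals of $\tr(M_{ij})I_3-M_{ij}$ are the three cyclic shifts of $(-b-c,\,a-c,\,a-b)$. Each coordinate therefore contributes, after a linear change of variables, one quarter of
\[
(a-b)y^2+(a-c)z^2-(b+c)(y+z)^2 .
\]
For $b=c=1$, this form is positive definite whenever $a>5$. The anisotropy is $(a+1)/2$, which proves item 1.

\subsection{Expansion about a common axis}
Fix $\kappa>1$ and put $\eta=\kappa-1$. Identify $\mathbb C$ with the span of the quaternions $1$ and $\ii$. For $h>0$, use coordinates $(\theta_i,y_i)\in\mathbb R\times\mathbb C$, zero at vertex $0$, defined by
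\[
q_i=r_ie^{\ii\theta_i}+he^{-\ii\theta_i}y_i\,\jj,\qquad r_i=\sqrt{1-h^2|y_i|^2}.
\]
For an oriented edge $e=(i,j)$, put $\alpha_e=\theta_j-\theta_i$ and $d_e=y_j-y_i$. Then
\[
\bar q_iq_j=e^{\ii\alpha_e}(r_ir_j+h^2y_i\bar y_j)+he^{-\ii(\theta_i+\theta_j)}(r_iy_j-r_jy_i)\,\jj .
\]
Given $w_e>0$, $m_e\in\mathbb C$ and $\nu_e\in\mathbb R$, define $W_e$ by
\[
\|s\ii+\zeta\jj\|_{W_e}^2=w_e\big(s^2+2hs\re(\bar m_e\zeta)+\kappa|\zeta|^2\big)+h^2\nu_es^2 .
\]
As $h\to0$, the corresponding $A_e$ tends to $w_e\diag(\kappa-\frac12,\frac12,\frac12)$. It is thus a gain for small $h$, and its anisotropy tends to $\kappa$. Substitution into \eqref{quat} gives
\begin{equation}\label{expand}
U=U_0(\theta)+h^2\Big(g(\theta,y)+\sum_e\nu_e\sin^2\alpha_e\Big)+O(h^4),
\end{equation}
with a smooth remainder. Here $U_0=\sum w_e\sin^2\alpha_e$ and $g=\sum w_eg_e$, where
\begin{equation}\label{ge}
\begin{aligned}
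g_e&=(\kappa-\sin^2\alpha_e)|d_e|^2+\sin(2\alpha_e)\im(y_i\bar y_j)\\
&\quad+2\re(\bar f_ed_e),\qquad f_e=m_e\sin(\alpha_e)e^{\ii(\theta_i+\theta_j)}.
\end{aligned}
\end{equation}

\begin{lemma}\label{le6}
Suppose that at $\theta^*$ we have $\nabla U_0=0$ and $\cos2\alpha_e=0$ for all $e$, and that the quadratic part of $g(\theta^*,\cdot)$ is positive definite. Put $\Phi(\theta)=\min_yg(\theta,y)$ near $\theta^*$. If
\begin{equation}\label{crit}
\nabla^2\Phi(\theta^*)+\nabla^3U_0(\theta^*)[\xi]\ \text{ is positive definite}
\end{equation}
for some vector $\xi$, then for all small $h>0$ there is a choice of $\nu$, bounded as $h\to0$, for which $U$ has a nondegenerate trap.
\end{lemma}

\begin{proof}
Let $\nu$ be supported on a spanning tree, and set $\theta=\theta^*+h^2\xi$. Since $\nabla^2U_0(\theta^*)=0$, we have $\nabla U_0(\theta)=O(h^4)$. Thus $h^{-2}\nabla U$ extends smoothly to $h=0$, where it equals
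\[
\Big(\nabla_\theta g+\sum_e\nu_e\sin(2\alpha_e)\nabla\alpha_e,\ \nabla_yg\Big).
\]
We have $\sin2\alpha_e=\pm1$, and the vectors $\nabla\alpha_e$ of a spanning tree form a basis. So this expression has a unique zero in $(\nu,y)$, at which its Jacobian is invertible. The implicit function theorem gives a critical point for small $h$.

At that point $h^{-2}\nabla^2U$ converges as $h\to0$. The terms in $\nu$ contribute nothing to the limit, because $\cos2\alpha_e=0$ at $\theta^*$. The $y$-block of the limit is positive definite, and its Schur complement is the matrix in \eqref{crit}.
\end{proof}

On the cycle $C_n$, we index the edges $(k-1,k)$ by $k=1,\dots,n$. We represent the last vertex by $-q_0$, so that $\theta_n=\pi$ and $y_n=0$. Let $e_l=n^{-1/2}(e^{2\pi\ii lk/n})_k$ be the Fourier basis, and write $d=\sum_{l=1}^{n-1}\hat d_le_l$. Diagonalizing the circulant form gives
\begin{equation}\label{area}
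\sum_k\im(y_{k-1}\bar y_k)=-\frac12\sum_{l=1}^{n-1}\cot\Big(\frac{\pi l}n\Big)|\hat d_l|^2 .
\end{equation}

\subsection{The five-cycle}
Take $w_k=1$, $m_k=\nu_k=0$ and $h=1$. The gains have anisotropy $\kappa$, and $U=U_0+g+O(\|y\|^4)$. The point $\alpha_k=\pi/5$, $y=0$ is critical. There the Hessian of $U_0$ is positive definite, since $\cos(2\pi/5)>0$. By \eqref{ge} and \eqref{area}, $g\ge\eta\|d\|^2$. So this point is a nondegenerate trap for every $\kappa>1$.

\subsection{The four-cycle}
Take $w_k=1$ and $\alpha_k=\pi/4+\delta_k$, with $\sum\delta_k=0$ and $\theta^*$ given by $\delta=0$. The variations $\delta$ have the basis
\begin{gather*}
s^1=(1,-1,1,-1),\quad s^2=(1,1,-1,-1),\\
s^3=(1,-1,-1,1).
\end{gather*}
The entrywise product of any two of these vectors is the third. The second term in \eqref{crit} is an arbitrary form $\sum c_k\delta_k^2$ with $\sum c_k=0$. In this basis, it is an arbitrary symmetric matrix with zero diagonal. It therefore suffices to make $\Phi$ have positive second derivative along each $s^p$.

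Let $\delta=ts$ with $s=s^p$, and put $D=\diag(s)$. By \eqref{ge} and \eqref{area}, $g=d^*Kd+2\re(f^*d)$ on the span of $e_1,e_2,e_3$, where
\[
K=K_0-tD+t^2\Gamma+O(t^3).
\]
In the basis $e_1,e_2,e_3$, we have $K_0=\diag(\eta,\eta+\frac12,\eta+1)$ and $\Gamma=\diag(1,0,-1)$. Define $Ge_l=\gamma_le_l$, with
\[
\gamma_0=0,\quad\gamma_1=\frac1\eta,\quad\gamma_2=\frac1{\eta+1/2},\quad\gamma_3=\frac1{\eta+1},
\]
and read indices modulo $4$. If $f=f^0+tf^1+t^2f^2+O(t^3)$, then the coefficient of $t^2$ in $-\Phi$ is
\begin{align*}
M={}&(f^1+DGf^0)^*G(f^1+DGf^0)\\
&+2\re\big((f^2)^*Gf^0\big)-(Gf^0)^*\Gamma Gf^0 .
\end{align*}
The vector $f^0$ can be chosen freely through the $m_k$. A common phase of the entries of $f$ does not affect $\Phi$. Up to such a phase, \eqref{ge} gives
\[
f_k=f_k^0(\cos t+s_k\sin t)e^{\ii t\phi_k},
\]
where $\phi=0$, $(-1,1,1,-1)$ and $(1,1,-1,-1)$ for $p=1,2,3$, respectively.

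For $p=1$, we have $f^1=Df^0$ and $f^2=-f^0/2$, and $De_l=\pm e_{l+2}$. At $f^0=e_l$ this gives
\[
M=\gamma_{l+2}(1+\gamma_l)^2-\gamma_l-\Gamma_{ll}\gamma_l^2 .
\]
This equals $-\gamma_2$ for $l=2$ and $4\gamma_1\gamma_3$ for $l=3$.

For $p=2,3$, the unitary matrix $S=\diag(s+\ii\phi)/\sqrt2$ maps each $e_l$ to a multiple of $e_{l+1}$. Moreover $D=(S+S^*)/\sqrt2$, $f^1=\sqrt2Sf^0$ and $f^2=(S^2-I)f^0$. At $f^0=e_l$ this gives
\[
M=\tfrac12\gamma_{l+1}(2+\gamma_l)^2+\tfrac12\gamma_{l-1}\gamma_l^2-2\gamma_l-\Gamma_{ll}\gamma_l^2 .
\]
This equals $\gamma_1\gamma_2$ for $l=2$ and $-2\eta\gamma_2\gamma_3$ for $l=3$.

In all three cases, $M$ has no cross terms between Fourier indices of opposite parity. Hence for $f^0=ae_2+e_3$ with real $a$, all three values of $M$ are negative exactly when
\[
\frac{4\eta+2}{\eta}<(\eta+1)a^2<2\eta^2 .
\]
Such an $a$ exists if $\eta^3-2\eta-1=(\eta+1)(\eta^2-\eta-1)$ is positive, that is, if $\kappa>(3+\sqrt5)/2$. Lemma~\ref{le6} now proves item 2.

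\subsection{The graph $K_{2,3}$}
Let the three paths run from vertex $0$ to a vertex with coordinates $(\theta,Y)$. Consider one path, with middle vertex $(\alpha,y)$. Put $\alpha'=\theta-\alpha$, $\beta=\alpha-\alpha'$ and $\chi=2\kappa-1$. Give its two edges the same weight, and the parameters $m=\sigma e^{-\ii\varphi}$ and $m'=\sigma e^{\ii\varphi}$, with $\sigma$ real.

By \eqref{ge}, the sum of its two terms $g_e$ is
\begin{align*}
&\Delta|y|^2+2\re\big(\overline{(L-\bar\lambda Y)}\,y\big)+(\kappa-\sin^2\alpha')|Y|^2\\
&\qquad+2\re\big(\bar Ym'e^{\ii(\alpha+\theta)}\big)\sin\alpha',
\end{align*}
where
\begin{align*}
\Delta&=\chi+\cos\theta\cos\beta,\\
\lambda&=\kappa-\sin^2\alpha'+\ii\sin\alpha'\cos\alpha',\\
L&=e^{\ii\alpha}\big(m\sin\alpha-m'e^{\ii\theta}\sin\alpha'\big).
\end{align*}
Minimizing over $y$ leaves $\mathcal A|Y|^2+2\re(\bar Y\mathcal B)+\mathcal C$, where
\begin{align*}
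\mathcal A&=\kappa-\sin^2\alpha'-|\lambda|^2/\Delta,\\
\mathcal B&=\lambda L/\Delta+m'e^{\ii(\alpha+\theta)}\sin\alpha',\\
\mathcal C&=-\frac{\sigma^2}{\Delta}\big[1-\cos\theta\cos\beta\\
&\qquad\qquad-(\cos\beta-\cos\theta)\cos(\theta+2\varphi)\big].
\end{align*}
At $\theta=\pi/2$ these formulas give
\begin{equation}\label{BC}
\begin{aligned}
\mathcal B&=\frac{\ii\sigma}\chi\big[\kappa\cos\varphi-(\eta\cos\beta+\ii\kappa\sin\beta)\sin\varphi\big],\\
\mathcal C&=-\frac{\sigma^2}\chi(1+\cos\beta\sin2\varphi).
\end{aligned}
\end{equation}
If also $\sin\beta=0$, then $\mathcal A=\kappa\eta/\chi>0$.

Use $(\theta,\beta_1,\beta_2,\beta_3)$ as angular variables, with base point $(\pi/2,0,-\pi,0)$. Give the paths the weights $w=(1,1+\rho,\rho)$. Then $U_0=\sum w_l(1-\cos\theta\cos\beta_l)$ is critical at the base point, and $\cos2\alpha_e=0$ on every edge. The quadratic part of $g$ is positive definite, and
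\[
\Phi=\sum_lw_l\mathcal C_l-\frac{|\mathbf B|^2}{\mathbf A},\quad
\mathbf A=\sum_lw_l\mathcal A_l,\quad\mathbf B=\sum_lw_l\mathcal B_l .
\]

Give path $3$ the parameters $(1,\varphi_3)$. The function $\mathcal C_3$ is even in $\beta_3$, so its Hessian at the base point is diagonal. By \eqref{BC}, its $\beta_3\beta_3$ entry is $\sin(2\varphi_3)/\chi$. For $\varphi_3=\pi/2$ and $\beta_3=0$, we have $\mathcal C_3=-\sin^2\theta/(\chi+\cos\theta)$, whose second derivative at $\pi/2$ is $2(\chi^2-1)/\chi^3>0$. So we can fix $\varphi_3$ slightly below $\pi/2$ such that $\nabla^2\mathcal C_3$ is positive definite.

Give paths $1$ and $2$ the parameters $(\sigma,\varphi)$ and $(-\sigma,-\varphi)$, where $\varphi\in(0,\pi/2)$ is fixed with $\tan\varphi<\eta/\kappa$. Set $\rho=\sigma^{3/2}$ and let $\sigma\downarrow0$. By \eqref{BC}, at the base point $\mathcal B_1+\mathcal B_2=0$ and, for $l=1,2$,
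\[
|\partial_\beta\mathcal B_l|=\frac{\sigma\kappa\sin\varphi}\chi,\qquad
\partial_\beta^2\mathcal C_l=\frac{\sigma^2\sin2\varphi}\chi .
\]
Thus $\mathbf B=O(\rho)$ there, its first two derivatives are $O(\sigma)$, and $\mathbf A\to2\kappa\eta/\chi$. Consequently
\[
\nabla^2\big(|\mathbf B|^2/\mathbf A\big)[v,v]=2|\nabla\mathbf B[v]|^2/\mathbf A+O(\rho\sigma)\|v\|^2 .
\]
Substitute $v=(\rho^{-1/2}t_0,\sigma^{-1}t_1,\sigma^{-1}t_2,\rho^{-1/2}t_3)$. Both $\rho/\sigma$ and $\sigma^2/\rho$ tend to zero. Hence $\nabla^2\Phi[v,v]$ converges to a quadratic form in $t$ that is bounded below by
\[
\nabla^2\mathcal C_3[(t_0,t_3),(t_0,t_3)]+\frac1\chi\Big(\sin2\varphi-\frac{2\kappa}\eta\sin^2\varphi\Big)(t_1^2+t_2^2).
\]
This is positive definite by the choice of $\varphi$. So \eqref{crit} holds with $\xi=0$ for small $\sigma$. Since $\kappa>1$ was arbitrary, Lemma~\ref{le6} completes the proof of item 3.

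\section{Proofs of Theorems \ref{th1} and \ref{th2} and Corollary \ref{co1}}\label{apF}

\emph{Theorem~\ref{th1}.} Propositions~\ref{pr2} and~\ref{pr3} imply $\kappa_0\le(3+\sqrt5)/2<3$. The lower bounds and the assertions that $U$ is benign then follow from Lemma~\ref{le1} and Propositions~\ref{pr1} and~\ref{pr2}.

For the remaining assertions, let $\mathsf b\ge3$, and take a longest cycle in a block with $\mathsf b$ vertices. If it contains all these vertices, then $C_3,\dots,C_{\mathsf b}$ are minors of $\mathcal G_0$. Otherwise, $2$-connectivity provides a path with distinct ends on the cycle and nonempty interior off the cycle. Its ends are not consecutive on the cycle, since the cycle is longest. So $K_{2,3}$ is a minor, and hence so are $C_3$ and $C_4$. In both cases Proposition~\ref{pr3} and Lemma~\ref{le2} finish the proof.

\emph{Theorem~\ref{th2}.} Let $\mathcal L$ be the Laplacian of $\mathcal G_0$ with the row and column of the leader removed. It is positive definite because $\mathcal G_0$ is connected. We put each scheme in the form \eqref{model}.

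For Scheme 1, take $Q_i=R_0^\top R_i$, $\xi_i=\omega_i$, $V=U$, $J=\diag(J_i)$, $D=k_\omega I$, $S=\diag((J_i\omega_i)^\times)$ and $d=0$.

For the observer of Scheme 2, take $Q_i=R_0^\top\hat R_i$, $\xi_i=\hat\omega_i$, $V=U$, $J=I$, $D=k_\omega\mathcal L\otimes I_3$, $S=0$ and $d=0$.

For the observer of Scheme 3, take $Q_i=\hat R_iR_0^\top$, $\xi_i=R_0(\hat\omega_i-\omega_0)$ and $V(Q)=U(Q_1^\top,\dots,Q_N^\top)$. Then $\dot Q_i=Q_i\xi_i^\times$ and
\[
\nabla_iV=\sum_{j\in\mathcal N_i}Q_j^\top\psi(A_{ij}Q_iQ_j^\top).
\]
Since $R_0\hat R_j^\top=Q_j^\top$, we obtain \eqref{model} with $J=I$, $D=k_\omega\mathcal L\otimes I_3$, $S=I_N\otimes(R_0\omega_0)^\times$ and $d_i=R_0(\hat\sigma_i-\sigma_0)$. The errors $\hat\sigma_i-\sigma_0$ obey the linear system with matrix $I_N\otimes P-k_\sigma\mathcal L\otimes I_3$. This matrix is Hurwitz by Assumption~\ref{as1}. Hence $d$ decays exponentially, with $\delta_0$ proportional to the norm of the initial errors. Transposition is an analytic diffeomorphism fixing the synchronized state, so $V$ is benign, or has a trap, exactly when $U$ does.

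Along any observer solution $\hat\omega$ is bounded, so \eqref{track} also has the form \eqref{model}. Its potential is that of a star, which is benign by Lemma~\ref{le1}.

Suppose that $U$ is benign. For Scheme 1, Lemma~\ref{le4} gives AGAS directly. For Schemes 2 and 3, item 2 of that lemma gives stability of both loops. By items 1 and 3, for each value of $\hat\sigma(0)$ almost all observer solutions converge to the reference. For each observer solution, almost all tracking errors converge to $(I_3,0)$. Fubini's theorem now gives AGAS of the whole system.

Suppose instead that $V$ has a trap $Q^*$. Start with $Q$ near $Q^*$, and with $\xi$, the errors $\hat\sigma_i-\sigma_0$ and the tracking errors small. By item 2 of Lemma~\ref{le4}, $Q$ stays near $Q^*$ and each $\bar R_i$ stays near $I_3$. These initial conditions form an open set on which synchronization fails.

\emph{Corollary~\ref{co1}.} Every leaf of one of the subtrees defining $\mathsf m$ is informed. Hence each such subtree forms a block together with the leader, and all remaining edges are bridges. So $\mathsf b=\mathsf m+1$, and Theorems~\ref{th1} and~\ref{th2} apply. Every nonempty open set of gains contains a family in which all matrices have distinct eigenvalues.

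\end{document}
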